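# A short convergence proof for the modified Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

For a finite, noncollinear data cloud in $\mathbb{R}^d$ with positive weights, this paper gives a short, self-contained proof of the theorem of Vardi and Zhang that their modified Weiszfeld algorithm (*i*) has the $L_1$-median as its only fixed point; (*ii*) strictly lowers the cost from every other point; and (*iii*) converges to the median from every start. The proof rests on one observation: a step taken from anywhere sufficiently near a nonoptimal point lands below the cost of that point.

## 1. Introduction

The $L_1$-median minimizes a weighted sum of Euclidean distances to given data points. Weiszfeld (1) proposed computing it by repeated weighted averaging, and Kuhn (2) proved convergence for noncollinear data, provided that no iterate falls on a data point. Ostresh (3) and Vardi and Zhang (4) supplied steps that leave a nonoptimal data point. The main theorem of ref. 4 says that the resulting algorithm converges monotonically from any start. Its proof shows that the added step lowers the cost and then invokes Kuhn's theorem.

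The difficulty lies in passing from descent to convergence. Near a data point the steps become arbitrarily short, so the iterates might conceivably accumulate there even if the point is not optimal. Kuhn excludes this by computing the rate at which such a point repels the iterates, proving that they escape from a small ball around it, and deriving a contradiction along a subsequence of exit times (see also Mordukhovich and Nam; ref. 5). The simplest earlier proof known to us is that of Beck and Sabach (6), extended to constrained problems by Nguyen (7). It establishes a three-point inequality, deduces Fejér monotonicity, shows that the whole sequence converges, and finally identifies the limit by passing to the limit in the equation defining the step. One can also avoid the difficulty by starting below the cost of every nonoptimal data point (6, 8), but this does not cover arbitrary starts.

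The proof given here needs none of these steps. Seen from a nonoptimal data point, the image of any nearby point lies in almost the direction of the Vardi–Zhang step, at a shorter distance. By convexity, its cost is already below that of the data point, so the iterates cannot accumulate there. Convergence thus follows from the descent property by continuity and convexity.

Section 2 states the theorem, and Section 3 proves it without using any result from the works cited. Section 4 identifies the borrowed ingredients and gives an extension.

## 2. The $L_1$-Median

Fix distinct points $\mathbf{x}_1,\ldots,\mathbf{x}_m\in\mathbb{R}^d$, not all on one line, and weights $\eta_1,\ldots,\eta_m>0$. The cost of a point $\mathbf{y}$ is

$$C(\mathbf{y})=\sum_i\eta_i d_i(\mathbf{y}),\qquad d_i(\mathbf{y})=\|\mathbf{y}-\mathbf{x}_i\|. \qquad [2.1]$$

This function is continuous and convex and tends to infinity with $\|\mathbf{y}\|$, so it has a minimizer $\mathbf{M}$, the $L_1$-median. There is only one. If there were two, some $\mathbf{x}_i$ would lie off the line through them, and the strict triangle inequality would give their midpoint a lower cost.

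**The Algorithm of Vardi and Zhang.** Put $\eta(\mathbf{x}_k)=\eta_k$, and $\eta(\mathbf{y})=0$ if $\mathbf{y}$ is not a data point. Write

$$A(\mathbf{y})=\sum_{\mathbf{x}_i\ne\mathbf{y}}\frac{\eta_i}{d_i(\mathbf{y})},\qquad R(\mathbf{y})=\sum_{\mathbf{x}_i\ne\mathbf{y}}\eta_i\frac{\mathbf{x}_i-\mathbf{y}}{d_i(\mathbf{y})},\qquad r(\mathbf{y})=\|R(\mathbf{y})\|. \qquad [2.2]$$

Weiszfeld's weighted average is

$$\widetilde T(\mathbf{y})=\frac1{A(\mathbf{y})}\sum_{\mathbf{x}_i\ne\mathbf{y}}\frac{\eta_i\mathbf{x}_i}{d_i(\mathbf{y})}=\mathbf{y}+\frac{R(\mathbf{y})}{A(\mathbf{y})}. \qquad [2.3]$$

The modified algorithm iterates the map

$$T(\mathbf{y})=\left(1-\frac{\eta(\mathbf{y})}{r(\mathbf{y})}\right)^{+}\widetilde T(\mathbf{y})+\min\left(1,\frac{\eta(\mathbf{y})}{r(\mathbf{y})}\right)\mathbf{y}, \qquad [2.4]$$

with $T(\mathbf{y})=\mathbf{y}$ when $r(\mathbf{y})=0$. Off the data, $T$ equals $\widetilde T$ and is continuous. Substituting **2.3** into **2.4** gives

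$$T(\mathbf{y})=\mathbf{y}+t(\mathbf{y})R(\mathbf{y}),\qquad t(\mathbf{y})=\begin{cases}\dfrac{r(\mathbf{y})-\eta(\mathbf{y})}{r(\mathbf{y})A(\mathbf{y})}&\text{if } r(\mathbf{y})>\eta(\mathbf{y}),\\[2mm] 0&\text{otherwise.}\end{cases} \qquad [2.5]$$

Under the above assumptions, the theorem consists of the following three statements, numbered 2.9–2.11 in ref. 4.

**Characterization of the Median.**

$$\mathbf{y}=\mathbf{M}\iff T(\mathbf{y})=\mathbf{y}\iff r(\mathbf{y})\le\eta(\mathbf{y}). \qquad [2.6]$$

**Strict Descent.**

$$C(T(\mathbf{y}))<C(\mathbf{y})\quad\text{whenever }\mathbf{y}\ne\mathbf{M}. \qquad [2.7]$$

**Convergence Theorem.**

$$T^n(\mathbf{y})\to\mathbf{M}\ \text{ as } n\to\infty,\ \text{ for every }\mathbf{y}\in\mathbb{R}^d. \qquad [2.8]$$

## 3. Proofs of 2.6–2.8

We shall show that every point $\mathbf{p}$ with $r(\mathbf{p})>\eta(\mathbf{p})$ satisfies

$$C(T(\mathbf{y}))<C(\mathbf{p})\quad\text{for all }\mathbf{y}\text{ in a neighborhood of }\mathbf{p}. \qquad [3.1]$$

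Note that the right side is the cost at $\mathbf{p}$, not at $\mathbf{y}$.

We first record a standard bound, valid for all $\mathbf{p},\mathbf{h}\in\mathbb{R}^d$. For $\mathbf{a}\ne0$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$\|\mathbf{a}\|-\frac{\langle\mathbf{a},\mathbf{h}\rangle}{\|\mathbf{a}\|}\le\|\mathbf{a}-\mathbf{h}\|\le\frac{\|\mathbf{a}\|^2+\|\mathbf{a}-\mathbf{h}\|^2}{2\|\mathbf{a}\|}=\|\mathbf{a}\|-\frac{\langle\mathbf{a},\mathbf{h}\rangle}{\|\mathbf{a}\|}+\frac{\|\mathbf{h}\|^2}{2\|\mathbf{a}\|}.$$

Take $\mathbf{a}=\mathbf{x}_i-\mathbf{p}$ and sum over $\mathbf{x}_i\ne\mathbf{p}$ with weights $\eta_i$. A data point at $\mathbf{p}$, if there is one, contributes $\eta(\mathbf{p})\|\mathbf{h}\|$ to $C(\mathbf{p}+\mathbf{h})$, so

$$0\le C(\mathbf{p}+\mathbf{h})-C(\mathbf{p})-\eta(\mathbf{p})\|\mathbf{h}\|+\langle R(\mathbf{p}),\mathbf{h}\rangle\le\tfrac12A(\mathbf{p})\|\mathbf{h}\|^2. \qquad [3.2]$$

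**The Theorem from 3.1.** If $r(\mathbf{p})\le\eta(\mathbf{p})$, then $T(\mathbf{p})=\mathbf{p}$ by **2.5**. Also $\mathbf{p}=\mathbf{M}$, because the lower bound in **3.2** gives $C(\mathbf{p}+\mathbf{h})\ge C(\mathbf{p})$ for all $\mathbf{h}$. If $r(\mathbf{p})>\eta(\mathbf{p})$, then $C(T(\mathbf{p}))<C(\mathbf{p})$ by **3.1**, so $T(\mathbf{p})\ne\mathbf{p}$ and $\mathbf{p}\ne\mathbf{M}$. This proves **2.6** and **2.7**.

The iterates $\mathbf{y}_n=T^n(\mathbf{y})$ therefore have nonincreasing costs. Hence they are bounded, and each cluster point $\mathbf{p}$ satisfies $C(\mathbf{y}_n)\ge C(\mathbf{p})$ for all $n$. If $\mathbf{p}\ne\mathbf{M}$, then **3.1** applies by **2.6**. Some $\mathbf{y}_n$ lies in the neighborhood it provides, and then $C(\mathbf{y}_{n+1})<C(\mathbf{p})$, a contradiction. So $\mathbf{M}$ is the only cluster point, which proves **2.8**.

**Proof of 3.1.** Let $r(\mathbf{p})>\eta(\mathbf{p})$. By **2.5**, the step $\mathbf{h}=T(\mathbf{p})-\mathbf{p}$ has the direction of $R(\mathbf{p})$ and length $\{r(\mathbf{p})-\eta(\mathbf{p})\}/A(\mathbf{p})$. The upper bound in **3.2** becomes

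$$C(T(\mathbf{p}))\le C(\mathbf{p})-\frac{\{r(\mathbf{p})-\eta(\mathbf{p})\}^2}{2A(\mathbf{p})}<C(\mathbf{p}). \qquad [3.3]$$

This settles $\mathbf{y}=\mathbf{p}$. If $\mathbf{p}$ is not a data point, **3.1** follows by continuity.

Suppose then that $\mathbf{p}=\mathbf{x}_k$. A point $\mathbf{y}\ne\mathbf{p}$ close to $\mathbf{p}$ is not a data point, so subtracting $\mathbf{p}$ from the weighted average **2.3** gives

$$T(\mathbf{y})=\mathbf{p}+\frac{V(\mathbf{y})}{A(\mathbf{y})},\qquad V(\mathbf{y})=\sum_{i\ne k}\eta_i\frac{\mathbf{x}_i-\mathbf{p}}{d_i(\mathbf{y})}. \qquad [3.4]$$

As $\mathbf{y}\to\mathbf{p}$, we have $V(\mathbf{y})\to R(\mathbf{p})$ and $A(\mathbf{y})\to\infty$. Because $t(\mathbf{p})>0$, we may write $T(\mathbf{y})=(1-\lambda)\mathbf{p}+\lambda\mathbf{q}$, where

$$\mathbf{q}=\mathbf{p}+t(\mathbf{p})V(\mathbf{y})\to T(\mathbf{p}),\qquad \lambda=\frac1{t(\mathbf{p})A(\mathbf{y})}\to0.$$

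For $\mathbf{y}$ close enough to $\mathbf{p}$, we thus have $0<\lambda<1$ and, by **3.3**, $C(\mathbf{q})<C(\mathbf{p})$. Convexity now gives

$$C(T(\mathbf{y}))\le(1-\lambda)C(\mathbf{p})+\lambda C(\mathbf{q})<C(\mathbf{p}). \qquad\blacksquare$$

## 4. Remarks

The upper bound in **3.2** is the quadratic majorization behind the descent proofs of refs. 1, 2, and 4, and the quantitative form **3.3** is found in ref. 6. The cluster-point argument is the usual one for descent methods (cf. Zangwill; ref. 9). Identity **3.4** occurs in Kuhn's proof (see Proposition 3.3 of ref. 5). There it is used for the *length* of $T(\mathbf{y})-\mathbf{x}_k$, which yields the repulsion rate $r(\mathbf{x}_k)/\eta_k$. Escape from a fixed ball can take arbitrarily many steps, so that argument has to follow the orbit. Here the identity is used for the *direction* of $T(\mathbf{y})-\mathbf{x}_k$, and a single step suffices. This use of **3.4**, and the resulting inequality **3.1** at data points, are the part of the proof that we have not found in earlier work.

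Because **3.1** concerns a single step, it also covers algorithms that mix $T$ with other moves, such as line searches or safeguarded Newton steps. Under the assumptions of Section 2, a sequence $\mathbf{z}_n$ converges to $\mathbf{M}$ whenever

$$C(\mathbf{z}_{n+1})\le C(\mathbf{z}_n)\ \text{ for all } n,\qquad C(\mathbf{z}_{n+1})\le C(T(\mathbf{z}_n))\ \text{ for infinitely many } n. \qquad [4.1]$$

Indeed, the sequence is bounded, so it has a cluster point $\mathbf{p}$ along the indices in the second condition, and $C(\mathbf{z}_n)$ decreases to $C(\mathbf{p})$. If $\mathbf{p}\ne\mathbf{M}$, then **3.1** gives $C(\mathbf{z}_{n+1})\le C(T(\mathbf{z}_n))<C(\mathbf{p})$ for one of these indices, which is impossible. Hence $C(\mathbf{z}_n)\to C(\mathbf{M})$, and every cluster point equals $\mathbf{M}$. This is the conclusion of the spacer-step principle of ref. 9. That principle does not apply directly to $T$, because by **3.4** we have $T(\mathbf{y})\to\mathbf{x}_k\ne T(\mathbf{x}_k)$ as $\mathbf{y}$ approaches a nonoptimal $\mathbf{x}_k$.

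Finally, an orbit of Weiszfeld's original algorithm that avoids the data is also an orbit of $T$, so Section 3 proves Kuhn's convergence theorem as well.

---

1. Weiszfeld, E. (1937) *Tôhoku Math. J.* **43**, 355–386.
2. Kuhn, H. W. (1973) *Math. Program.* **4**, 98–107.
3. Ostresh, L. M. (1978) *Oper. Res.* **26**, 597–609.
4. Vardi, Y. & Zhang, C.-H. (2000) *Proc. Natl. Acad. Sci. USA* **97**, 1423–1426.
5. Mordukhovich, B. & Nam, N. M. (2013) *The Fermat–Torricelli Problem and Weiszfeld's Algorithm in the Light of Convex Analysis*, arXiv:1302.5244.
6. Beck, A. & Sabach, S. (2015) *J. Optim. Theory Appl.* **164**, 1–40.
7. Nguyen, S. D. (2018) *Constrained Fermat–Torricelli–Weber Problem in Real Hilbert Spaces*, arXiv:1806.04296.
8. Aftab, K., Hartley, R. & Trumpf, J. (2015) *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 728–745.
9. Zangwill, W. I. (1969) *Nonlinear Programming: A Unified Approach* (Prentice–Hall, Englewood Cliffs, NJ).
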